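\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Value of Higher-Order Information\\ in Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard certificate for Gaussian randomized smoothing uses one number, the top-class probability. Gradients, higher derivatives and correlated samples can certify more for a fixed smoothed classifier, but a defender is also free to change the base classifier and the noise level. We determine what additional information is worth once this freedom is taken into account. The gradient is worth almost nothing: second-order and dipole certificates are matched, up to a factor tending to one, by the standard certificate of another smoothed classifier. Higher orders behave very differently. In dimension $d$, the first $k$ derivatives can enlarge the best certifiable radius of a dataset by a factor $d^{1/2-1/(2k)}$, and by no more. For arbitrary adaptive certifiers making $N$ queries, the largest possible gain is $\max_{k\ge1}\min\{N,d^{(k-1)/2}\}^{1/k}$. Both laws are tight up to logarithmic factors. The upper bounds come from \emph{certificate distillation}, which turns robustness established by other means into high confidence of a new base classifier. The lower bounds come from datasets built on random tensors.
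\end{abstract}

\section{Introduction}

Randomized smoothing \citep{lecuyer,cohen} classifies an input $x\in\R^d$ by the label that a base classifier $f$ is most likely to return under Gaussian noise of standard deviation $\sigma$. If this label has probability $p$, the prediction is constant within $L_2$ distance $\sigma\Phi^{-1}(p)$ of $x$, where $\Phi$ is the normal CDF. We call this the \emph{standard certificate}. No larger radius follows from $p$ alone.

Several works therefore measure more than $p$. \citet{levine} and \citet{mohapatra} found the tight certificate given $p$ and its gradient. \citet{levine} also introduced a dipole certificate, computed from pairs of opposite noise vectors. They observed that the resulting improvements are small, and presented this as a negative result that should inform work on higher orders. In the other direction, \citet{mohapatra} noted that the derivatives of all orders determine the smoothed classifier. \citet{ettedgui} approximate the exact certificate by probing with many noise distributions. \citet{dsrs} obtain radii of order $\sqrt d$ from two generalized Gaussian distributions, under a concentration assumption on the base classifier. Gradient certificates have recently been extended to regression \citep{zhangfrank}. The known dimension barriers for smoothing \citep{blum,kumar,yang} concern a different question, namely how much noise a given radius requires.

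The theoretical comparisons in these works keep the smoothed classifier fixed. A defender, however, starts from a dataset, and chooses $f$ and $\sigma$ to suit the certificate. A large gap for one smoothed classifier means little if another one receives the same radii from the standard certificate. So we ask: by what factor can extra information increase the best radius certifiable on a dataset? To our knowledge, the only general answer available was the elementary upper bound $O(\sqrt d)$, obtained by making the noise vector shorter than the radius. \emph{We determine this factor, up to logarithms, for every order of derivative and for every query budget.}

For the gradient, the factor is $1+o(1)$ as the sample budget grows, uniformly in $d$ (Theorem~\ref{thm:grad}). This strengthens the negative result of \citet{levine}. That result does not extend even one order further: the Hessian can be worth a factor $d^{1/4}$, and third derivatives a factor $d^{1/3}$ (Theorem~\ref{thm:order}). Our main result, Theorem~\ref{thm:query}, covers all black-box certifiers at once, whatever statistics they collect. Their largest gain is a staircase in the number of queries, with one step for each order of derivative.

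The difficulty in the upper bounds is that a certificate only tells us that a function keeps its sign on a ball. From this we must build a classifier that withstands noise vectors far longer than the radius of the ball. We do so in Section~\ref{sec:distill}. In Section~\ref{sec:data}, we give matching datasets, on which the standard certificate is poor for \emph{every} base classifier and \emph{every} noise level.

\section{Preliminaries, Assumptions and Notation}

We work with two labels $y=\pm1$, as in the usual reduction to the top class against the rest. A base classifier is a Borel function $f:\R^d\to[-1,1]$, and it is \emph{hard} if its values are $\pm1$. Let $Z\sim\gN(0,I)$ and $P_\sigma f(x):=\E f(x+\sigma Z)$. We write $F=P_\sigma f$, so that label $y$ has probability $p_y=(1+yF)/2$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for tensors, and $B(x,r)$ is the open ball. The \emph{claim} $(y,r)$ at $x$ is true if $yF>0$ on $B(x,r)$. A \emph{dataset} $D$ is a finite set of labeled points $(x,y)$, with distinct inputs and with both labels present. Throughout, $d\ge2$, $N\ge100$, logarithms are natural, and $c,C$ are positive absolute constants that may change between lines.

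\textbf{Derivative certificates.} The \emph{$k$-derivative certificate} $\rho_k(x,y)$ is the largest $r$ such that the claim $(y,r)$ is true for every base classifier $f'$ with $\nabla^jP_\sigma f'(x)=\nabla^jF(x)$ for $0\le j\le k$. It is the tight certificate for this information. Thus $\rho_0$ is the standard certificate and $\rho_1$ is the second-order certificate of \citet{levine}. With $\Lambda_N:=\Phi^{-1}(1-1/N)\asymp\sqrt{\log N}$, define
\[
R_k(D):=\sup_{f,\sigma}\ \min_{(x,y)\in D}\ \min\{\rho_k(x,y),\ \sigma\Lambda_N\}.
\]
Define $R_{\rm dip}(D)$ in the same way from the dipole certificate. The cap $\sigma\Lambda_N$ reflects the sample budget. The standard procedure with $N$ samples never reports more, and in high dimension no certifier exceeds it by more than a constant factor (Lemma~\ref{lem:cert}). Without a cap, letting $\sigma\to0$ would make all of these radii equal.

\textbf{General certifiers.} An \emph{$N$-query certifier} is a randomized algorithm that receives $x$ and $\sigma$, evaluates $f$ at up to $N$ adaptively chosen points, and then makes a claim or abstains. For every $f$, $x$ and $\sigma$, it must make a false claim with probability at most $\eta=0.001$. It \emph{certifies radius $r$} at $(x,y)$ if, with probability at least $1/2$, it claims label $y$ with radius at least $r$. Let $R_*(D)$ be the supremum of the radii that can be certified at all points of $D$, over all $f$, $\sigma$ and $N$-query certifiers.

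The largest possible \emph{gains} over the standard certificate are
\[
\Gamma_k(d,N):=\sup_D\frac{R_k(D)}{R_0(D)},\qquad \Gamma_*(d,N):=\sup_D\frac{R_*(D)}{R_0(D)},
\]
where $D$ ranges over datasets in $\R^d$. These quantities measure information. They do not account for the running time of the certifier or the size of the base classifier.

\section{The Gain from Higher-Order Certificates}

Our main result is the following.

\begin{theorem}\label{thm:query}
Let
\[
S(d,N):=\max_{k\ge1}\ \min\{N,\ d^{(k-1)/2}\}^{1/k}.
\]
There is an absolute constant $C$ such that, for all $d$ and $N$,
\[
\frac{S(d,N)}{(\log N)^{C}}\ \le\ \Gamma_*(d,N)\ \le\ S(d,N)\,(\log N)^{C}.
\]
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{c|cccccc}
$\alpha$ & $(0,\frac12]$ & $[\frac12,\frac34]$ & $[\frac34,1]$ & $[1,\frac43]$ & $[\frac43,\frac32]$ & $[\frac32,\frac{15}8]$\\[2pt]\hline
\rule{0pt}{12pt}$S(d,N)$ & $N^{1/2}$ & $d^{1/4}$ & $N^{1/3}$ & $d^{1/3}$ & $N^{1/4}$ & $d^{3/8}$
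\end{tabular}
\caption{The first steps of the staircase, for a budget of $N=d^\alpha$ queries.}\label{tab}
\end{table}

Table~\ref{tab} lists the first steps. Over all dimensions, the largest gain is about $\sqrt N$. For a given dimension, there are long ranges of $N$ in which more queries do not raise the largest gain beyond logarithmic factors. The elementary bound $\sqrt d$ is approached as $\alpha$ grows, but no fixed polynomial budget attains it. The heights of the steps are the values of the successive derivatives:

\begin{theorem}\label{thm:order}
For every $k\ge1$ there are $c_k,C_k>0$ such that
\[
c_k\,\frac{d^{\frac12-\frac1{2k}}}{\sqrt{\log N}}\ \le\ \Gamma_k(d,N)\ \le\ C_k\,d^{\frac12-\frac1{2k}}(\log d)^{12}\sqrt{\log N}.
\]
\end{theorem}

All proofs are in Appendix~\ref{app}. The exponents arise from a gap between two tensor norms. Take $\sigma=1$, and suppose that $F(x)=\varepsilon$ and that the Taylor expansion at $x$ is otherwise dominated by its term of order $k$. An adversary chooses a direction, so robustness at unit radius depends on the \emph{operator} norm of $\nabla^kF(x)$, which may be about $\varepsilon$. Noise of level $\tau$ instead causes fluctuations of size $\tau^k\|\nabla^kF(x)\|$, which involve the \emph{Frobenius} norm. The latter can be $d^{(k-1)/2}$ times the operator norm, but smoothing also bounds it by a constant. The fluctuations therefore reach $\varepsilon$ when $\tau^{-k}\approx\min\{1/\varepsilon,d^{(k-1)/2}\}$. Finally, the smallest margin that $N$ queries can verify is $\varepsilon\approx1/N$.

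\subsection{Gradient and Dipole Certificates}

For $k=1$ the two norms coincide. Here we can remove the logarithms and even the constant.

\begin{theorem}\label{thm:grad}
For all $f$, $\sigma$, $r>0$ and $0<\gamma\le1/2$, there are a base classifier $g$ and a noise level $\tau\ge\min\{\sigma,c\gamma^2r\}$ with the following property. Every labeled point with second-order or dipole certificate at least $r$ under $(f,\sigma)$ has standard certificate at least $(1-\gamma)r$ under $(g,\tau)$. Consequently, for every dataset in every dimension,
\[
\max\{R_1(D),R_{\rm dip}(D)\}\le\big(1+C(\log N)^{-1/4}\big)R_0(D).
\]
\end{theorem}

The change of base classifier is necessary. If $p_y=1/2+\varepsilon$ and the gradient vanishes, the second-order radius has order $\sigma\sqrt\varepsilon$, while the standard radius has order $\sigma\varepsilon$. For a fixed smoothed classifier, the ratio is thus unbounded. The classifier that closes this gap is $g=\sign(P_{\sqrt{\sigma^2-\tau^2}}f)$: we move most of the noise inside the base classifier, and threshold.

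\section{Certificate Distillation}\label{sec:distill}

For higher orders, thresholding is not enough. Suppose that $\sigma=1$ and $F(x+\delta)\approx\varepsilon+c\|\delta\|^2/\sqrt d$. This function is positive on a large ball. But for $h=P_{\sqrt{1-\tau^2}}f$, the variable $h(x+\tau Z)$ has mean $\varepsilon$ and fluctuations of order $\tau^2$, so its sign is reliable only for $\tau\lesssim\sqrt\varepsilon$. In general, positivity on a ball does not force the derivatives to be small relative to the value. We overcome this by letting the base classifier \emph{search} for a point in the ball where they are.

\begin{theorem}\label{thm:distill}
Let $F=P_\sigma f$, let $0<r\le\sigma$, let $K\ge1$ be an integer, and let $M\ge d^{(K-1)/(2K)}$. Put $s=r/M$. There are a hard base classifier $g$ and a noise level
\[
\tau\ \ge\ \frac{r}{M\,(CK\log(2KM))^{12}}
\]
such that $\Pr[g(x+\tau Z)=y]\ge0.9$ for every $(x,y)$ satisfying:
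\begin{enumerate}
\item[(a)] $yF\ge0$ on $B(x,r)$;
\item[(b)] $s^j\|\nabla^jF(x)\|\ge(2Ks/\sigma)^{K+1}$ for some $0\le j\le K$.
\end{enumerate}
\end{theorem}

Condition (b) says that $F$ is not extremely flat at $x$. We show that it holds, for suitable $K$ and $M$, whenever a derivative certificate or an $N$-query certifier succeeds. The conclusion gives a standard certificate of at least $\tau$, which a constant number of samples can confirm. Since $g$ does not depend on $x$, our upper bounds also transfer certified accuracy on any data distribution.

The classifier $g$ first splits its noisy input into several independent, slightly noisier copies of $x$. This is the Gaussian cloning device used, for example, by \citet{brennan}. One copy suffices to estimate the first $K$ derivatives of $F$ at $x+w$, for any chosen offset $w$, with small \emph{relative} error in a weighted norm. If the value dominates this norm, then $g$ returns its sign. Otherwise some derivative dominates, and $g$ uses that derivative to find a short step that doubles the norm. The step is a noise-tolerant version of the slicing and polarization used in polynomial optimization \citep{he}. Only logarithmically many doublings are possible, so the search ends inside $B(x,r)$, where the sign is correct.

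\section{Worst-Case Datasets}\label{sec:data}

\begin{theorem}\label{thm:data}
Let $k\ge2$, $n\ge800$ and $d\ge kn$, and put $r_0=1/(120k^2)$. There is a dataset $D$ in $\R^d$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\sigma\ge1$, some hard base classifier has $yF\ge\varepsilon$ on $B(x,r_0)$ for all $(x,y)\in D$, where
\[
1/\varepsilon\le\big(Ck\sigma^2\log(k\sigma n)\big)^{k/2}\,n^{(k-1)/2}.
\]
\item[(ii)] $R_0(D)\le C\sqrt{\log N}\;n^{-(k-1)/(2k)}$.
\end{enumerate}
\end{theorem}

An input consists of $k$ blocks. The last block is a fixed random multilinear function of the other blocks, multiplied by the label. The associated degree-$k$ polynomial is unchanged by smoothing and has small operator norm, which gives (i). For (ii), we show that no test recovers the label under noise of level $Cn^{-(k-1)/(2k)}$. The calculation is a second moment argument of the kind used for spiked tensors \citep{mrz}. For $k=2$, its exponent is the classical exponent $1/4$ of Gaussian signal detection \citep{ingster}.

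The certifier that attains the lower bound in Theorem~\ref{thm:query} has the intended base classifier built in. It tests agreement with that classifier on ordinary Gaussian samples, and is sound for every $f$. The heights of the steps can also be reached without such knowledge, at a larger polynomial cost. For fixed $k$, one can take $\sigma$ polynomial in $d$, estimate the first $k$ derivatives by sampling, and certify with the Taylor polynomial (Appendix~\ref{app:order}).

\section{Conclusion}

We determined, up to logarithms, how much derivatives and arbitrary black-box queries can add to Gaussian smoothing when the base classifier and noise level are chosen optimally. Gradient and dipole information can be absorbed into the base classifier. Information of every higher order can give a polynomial gain. These are worst-case results, and we have not optimized the logarithmic factors, which are large at practical sizes. It remains open whether natural datasets show such gains, and whether training can find the distilled classifiers.

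\appendix
\section{Proofs}\label{app}

\subsection{Standard Facts}

For bounded $h$, the derivatives of $P_uh$ at $x$ are, up to normalization, the Hermite coefficients of $z\mapsto h(x+uz)$. Parseval's identity \citep[Chapter 11]{odonnell} gives
\begin{equation}\label{eq:parseval}
\E\,h(x+uZ)^2=\sum_{j\ge0}\frac{u^{2j}}{j!}\|\nabla^jP_uh(x)\|^2 .
\end{equation}
In particular, $\|\nabla^jF\|\le\sqrt{j!}\,\sigma^{-j}$ everywhere, and the Taylor series of $F$ converges to $F$. Let $u<\sigma$ and $h=P_{\sqrt{\sigma^2-u^2}}f$. Applying \eqref{eq:parseval} to each partial derivative of $h$ gives
\begin{equation}\label{eq:noise}
\E\|\nabla^jh(x+uZ)-\nabla^jF(x)\|^2=\sum_{i\ge1}\frac{u^{2i}}{i!}\|\nabla^{i+j}F(x)\|^2 .
\end{equation}
We also use the following results.
\begin{itemize}
\item \emph{Hypercontractivity} \citep{odonnell}. A polynomial $q$ of degree at most $k$ in Gaussian variables has $\|q\|_{L^m}\le m^{k/2}\|q\|_{L^2}$ for $m\ge2$, and $\|q\|_{L^2}\le3^k\|q\|_{L^1}$.
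\item \emph{Gaussian concentration and isoperimetry} \citep{blm}. If $H$ is $a$-Lipschitz, then $\operatorname{Var}H(Z)\le a^2$ and $\E e^{\lambda(H(Z)-\E H(Z))}\le e^{\lambda^2a^2/2}$. The $t$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $\Phi(t)$.
\item \emph{Markov's polynomial inequality} \citep{borwein}. If $\pi$ has degree at most $L$, then $\max_{[-1,1]}|\pi'|\le L^2\max_{[-1,1]}|\pi|$.
\item \emph{The Remez inequality} of \citet{bg}. If $V\subset\R^j$ is a convex body, $\omega\subset V$ is measurable, and $q$ has degree at most $m$, then $\sup_V|q|\le(4j|V|/|\omega|)^m\sup_\omega|q|$.
\end{itemize}

\subsection{Certificate Distillation: Proof of Theorem~\ref{thm:distill}}

Rescale so that $\sigma=1$, and hence $r\le1$. Let $L$ be the least integer with
\begin{equation}\label{eq:L}
L\ge1000K\qquad\text{and}\qquad(ML^7)^{K+1}\le2^L .
\end{equation}
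Then $L\le CK\log(2KM)$. Set
\[
t=\frac r{ML^6},\qquad u=\frac t{L^4},\qquad\tau=\frac u{L^2}=\frac r{ML^{12}},\qquad\rho=\frac r{2L},\qquad\psi_0=(2Kt)^{K+1}.
\]
Define the weighted list of derivatives and its Euclidean norm by
\[
J(z)=\big(t^j\nabla^jF(z)\big)_{j=0}^K,\qquad\Psi(z)=\|J(z)\| .
\]
Fix $(x,y)$ satisfying (a) and (b). Since $t\le s$, condition (b) gives $\Psi(x)\ge\psi_0$.

We first bound the growth of $\Psi$. For $\|w\|\le r$ and $j\le K$, Taylor's theorem gives
\[
t^j\|\nabla^jF(x+w)\|\le\sum_{i=0}^{K-j}t^jr^i\|\nabla^{j+i}F(x)\|+t^jr^{K+1-j}\sqrt{(K+1)!}\le(K+2)(r/t)^{K+1}\Psi(x),
\]
where we used $t^{K+1}\sqrt{(K+1)!}\le\psi_0$. Since $(K+2)^2<L^{K+1}$, it follows from \eqref{eq:L} that
\begin{equation}\label{eq:growth}
\Psi(x+w)<2^L\,\Psi(x)\qquad\text{for }\|w\|\le r .
\end{equation}

\textbf{Measurements.} We construct a randomized classifier with input $Y=x+\tau Z$. It draws independent standard Gaussian vectors $G_1,\dots,G_{L^4}$, with average $\bar G$, and forms $Y_i=Y+u(G_i-\bar G)$. Computing covariances shows that the $Y_i$ are independent, each with law $\gN(x,u^2I)$.

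Let $h=P_{\sqrt{1-u^2}}f$. To \emph{measure at offset $w$} is to take the next unused $Y_i$ and compute $\hat J=(t^j\nabla^jh(Y_i+w))_{j=0}^K$. The offset may depend on earlier measurements, and the classifier does not need to know $x$. Call the measurement \emph{accurate} if
\[
\|\hat J-J(x+w)\|\le L^{-1}\max\{\Psi(x+w),\psi_0\}.
\]

\begin{lemma}\label{lem:acc}
With probability at least $1-1/L$, all measurements are accurate.
\end{lemma}
\begin{proof}
Condition on the past. Apply \eqref{eq:noise} at $x+w$, multiply by $t^{2j}$, and write $m=i+j$. The terms with $m\le K$ sum to at most $L^{-8}\Psi(x+w)^2$. Because $m!/(m-j)!\le2^mK!$, the remaining terms sum to at most
\[
L^{-8}\sum_{m>K}K!\,(2t^2)^m\frac{\|\nabla^mF(x+w)\|^2}{m!}\le L^{-8}K!\,(2t^2)^{K+1}\le L^{-8}\psi_0^2,
\]
by \eqref{eq:parseval}. Summing over $j$, the mean squared error is at most $L^{-7}\max\{\Psi(x+w),\psi_0\}^2$. A measurement is thus inaccurate with probability at most $L^{-5}$, and there are at most $L^4$ measurements.
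\end{proof}

\textbf{The search.} Start with $w=0$ and a measurement $\hat J=(\hat J_0,\dots,\hat J_K)$ at this offset. Repeat the following steps, returning $+1$ if the copies run out.
\begin{enumerate}
\item If $|\hat J_0|\ge\|\hat J\|/2$, return $\sign\hat J_0$.
\item Let $A=\hat J_j$ have the largest norm among $\hat J_1,\dots,\hat J_K$. For $I=(i_1,\dots,i_{j-1})\in[d]^{j-1}$, let $A_I\in\R^d$ be the vector obtained by fixing the first $j-1$ indices. Draw $I$ with probability $\|A_I\|^2/\|A\|^2$. Put $v_l=e_{i_l}$ for $l<j$, and $v_j=A_I/\|A_I\|$.
\item Draw $\xi_1,\dots,\xi_j,\lambda$ independently and uniformly from $[-1,1]$. Put $v=\frac1j\sum_l\xi_lv_l$, so that $\|v\|\le1$, and propose $w'=w+\lambda\rho v$.
\item Measure $\hat J'$ at offset $w'$. If $\|\hat J'\|\ge3\|\hat J\|$, \emph{accept}: replace $(w,\hat J)$ by $(w',\hat J')$.
\end{enumerate}
Call a proposal \emph{good} if $\Psi(x+w')\ge4\Psi(x+w)$.

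\begin{lemma}\label{lem:step}
Suppose that the current measurement is accurate, that $\Psi:=\Psi(x+w)\ge\psi_0$, and that step 1 does not return. Then the proposal is good with conditional probability at least $1/(16L^2)$.
\end{lemma}
\begin{proof}
Let $T=t^j\nabla^jF(x+w)$, viewed as a symmetric multilinear form. We have $\|A\|^2\ge\frac3{4K}\|\hat J\|^2$ and $\|\hat J\|\ge0.99\Psi$. Hence $\|A\|\ge\Psi/(2\sqrt K)$ and $\|A-T\|\le\Psi/L\le\|A\|/4$.

The indices with $\|A_I\|^2<\|A\|^2/(4d^{j-1})$ have total probability at most $1/4$. Those with $\|A_I-T_I\|>\|A_I\|/2$ have total probability at most $4\|A-T\|^2/\|A\|^2\le1/4$. So, with probability at least $1/2$,
\begin{equation}\label{eq:fiber}
T(v_1,\dots,v_j)=\langle T_I,v_j\rangle\ge\frac{\|A_I\|}2\ge\frac{\Psi}{8\sqrt K\,d^{(j-1)/2}}\ge\frac{\Psi}{LM^j}.
\end{equation}
The last step uses $d^{(j-1)/(2j)}\le d^{(K-1)/(2K)}\le M$.

Assume \eqref{eq:fiber}, and consider the degree-$j$ polynomial $q(\xi)=T(v,\dots,v)$. The average of $\xi_1\cdots\xi_j\,q(\xi)$ over $\{\pm1\}^j$ equals $j!\,j^{-j}\,T(v_1,\dots,v_j)$. Hence $\max_{[-1,1]^j}|q|\ge e^{-j}T(v_1,\dots,v_j)$. By the Remez inequality, with probability at least $1/2$ over $\xi$,
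\begin{equation}\label{eq:polar}
|q(\xi)|\ge(8ej)^{-j}\frac{\Psi}{LM^j}\ge\frac{\Psi}{(ML^2)^j}.
\end{equation}

Assume \eqref{eq:polar} as well. Let $\pi$ be the degree-$L$ Taylor polynomial at $0$ of $\lambda\mapsto F(x+w+\lambda\rho v)$. By \eqref{eq:L}, its error on $[-1,1]$ is at most
\[
\rho^{L+1}\le r^{K+1}2^{-L}\le t^{K+1}\le\Psi .
\]
Also $\pi^{(j)}(0)=(\rho/t)^jq(\xi)$, and $\rho/t=ML^5/2$. Applying Markov's polynomial inequality $j$ times,
\[
\max_{[-1,1]}|\pi|\ge L^{-2j}|\pi^{(j)}(0)|\ge(L/2)^j\Psi\ge10\Psi .
\]
By the same inequality, $|\pi|$ is at least half of its maximum on a subinterval of length $1/(2L^2)$. With probability at least $1/(4L^2)$, $\lambda$ lies in this subinterval, and then $\Psi(x+w')\ge|F(x+w')|\ge5\Psi-\Psi$.
\end{proof}

\textbf{Correctness.} Consider the run for as long as all measurements are accurate. By induction, $\Psi(x+w)\ge\psi_0$ and $\|\hat J\|$ is within one percent of $\Psi(x+w)$. Indeed, an acceptance implies
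\[
\Psi(x+w')+0.01\max\{\Psi(x+w'),\Psi(x+w)\}\ge2.97\,\Psi(x+w),
\]
so it at least doubles $\Psi$. Conversely, a good proposal that is measured accurately is accepted, because $0.99\cdot4\ge3\cdot1.01$.

After $i\le L$ acceptances, $\|w\|\le i\rho\le r/2$ and $\Psi(x+w)\ge2^i\Psi(x)$. By \eqref{eq:growth}, there are fewer than $L$ acceptances, and $x+w$ stays in $B(x,r)$. If step 1 returns, then
\[
|\hat J_0-F(x+w)|\le0.01\,\Psi(x+w)<|\hat J_0| .
\]
So $F(x+w)$ is nonzero and has the returned sign. By (a), that sign is $y$.

Let $X$ count the proposals made while all earlier measurements are accurate. At most $L$ of these are good, since a good one is either accepted after an accurate measurement or ends the count. Lemma~\ref{lem:step} therefore gives $\E X\le16L^3$, and $\Pr[X\ge L^4-1]\le0.017$. Together with Lemma~\ref{lem:acc}, this bounds the error probability by $0.02$.

Finally, let $g(Y)$ be the more likely output given $Y$. This removes the internal randomness and at most doubles the error probability. \qed

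\subsection{Worst-Case Datasets: Proof of Theorem~\ref{thm:data}}

We take $d=kn$. For larger $d$, pad the inputs with zeros; the extra coordinates then carry only independent noise.

Let $W$ be an $n\times n^{k-1}$ matrix of independent standard Gaussians. For $a=(a^1,\dots,a^{k-1})$ with $a^i\in\{\pm n^{-1/2}\}^n$, put $v_a=a^1\otimes\dots\otimes a^{k-1}$, which is a unit vector. Define
\[
x_{a,y}=\big(a^1,\dots,a^{k-1},\ y\,Wv_a/\sqrt n\big),\qquad U(z)=n^{-1/2}\big\langle z^k,\,W(z^1\otimes\dots\otimes z^{k-1})\big\rangle .
\]
Then $y\,U(x_{a,y})=\|Wv_a\|^2/n$. Call $a$ \emph{typical} if this number lies in $[1/2,2]$. The dataset consists of the pairs $(x_{a,y},y)$ with $a$ typical. Put $c_0=10^{-3}$, $\theta=c_0n^{-1/k}$ and
\[
\tau_0=(\theta n)^{-1/2}=c_0^{-1/2}\,n^{-(k-1)/(2k)} .
\]

\begin{lemma}\label{lem:tv}
Let $\mu_y^W$ be the law of $x_{a,y}+\tau_0Z$, for fixed $W$ and $a$ uniform over all choices. Then $\E_W\mathrm{TV}(\mu_+^W,\mu_-^W)\le0.1$.
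\end{lemma}
\begin{proof}
After division by $\tau_0$, the observed blocks are $Y^i=\sqrt{\theta n}\,a^i+Z^i$ for $i<k$, and $Y^k=y\sqrt\theta\,Wv_a+Z^k$. Let $\mathbb P_y$ be the joint law of $(W,Y)$. Let $\mathbb Q$ be the law under which $W$, $Y^{<k}$ and $Y^k$ have the same marginals but are independent. Since $Y^k\sim\gN(0,(1+\theta)I)$, the law $\mathbb Q$ does not depend on $y$.

Let $H_m$ be the orthonormal Hermite polynomials, and put $\beta=y\sqrt{\theta/(1+\theta)}$. By Mehler's formula, the density of $(W,Y^k)$ given $a$, relative to $\mathbb Q$, is
\[
\mathcal L_a=\prod_{l=1}^n\sum_{m\ge0}\beta^mH_m\big((Wv_a)_l\big)\,H_m\big(Y^k_l/\sqrt{1+\theta}\big).
\]
Orthogonality gives
\[
\E_{\mathbb Q}[\mathcal L_a\mathcal L_{a'}]=\big(1-\beta^2\langle v_a,v_{a'}\rangle\big)^{-n}\le\exp\big(n\theta|\langle v_a,v_{a'}\rangle|\big).
\]
The density $d\mathbb P_y/d\mathbb Q$ is the average of $\mathcal L_a$ over the posterior of $a$ given $Y^{<k}$. Draw $Y^{<k}$, and then draw $a,a'$ independently from this posterior. Write $q_i=\langle a^i,a'^i\rangle$. By the AM--GM inequality and convexity,
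\[
1+\chi^2(\mathbb P_y\|\mathbb Q)\le\E\exp\Big(n\theta\prod_{i<k}|q_i|\Big)\le\E\exp\big(n\theta|q_1|^{k-1}\big).
\]
The variable $q_1$ is an average of $n$ independent signs, each with mean
\[
\bar q=\E\tanh^2(\sqrt\theta\,Y^1_1)\le\theta(1+\theta)\le2\theta .
\]
Let $\zeta=\sqrt n(q_1-\bar q)$. Hoeffding's lemma gives $\E e^{\lambda\zeta}\le e^{\lambda^2/2}$, and hence $\E e^{\lambda\zeta^2}\le(1-2\lambda)^{-1/2}$ for $0\le\lambda<1/2$.

If $k=2$, then $n\theta|q_1|\le2c_0^2+c_0|\zeta|$. If $k\ge3$, then either $|q_1|\le4\theta$ or $|q_1|^{k-1}\le q_1^2\le4\zeta^2/n$. In that case $n\theta|q_1|^{k-1}\le(4c_0)^k+4c_0\zeta^2$. In both cases the exponent is at most $4c_0(1+\zeta^2)$, so
\[
\chi^2(\mathbb P_y\|\mathbb Q)\le e^{4c_0}(1-8c_0)^{-1/2}-1\le0.01 .
\]
Thus $\mathrm{TV}(\mathbb P_y,\mathbb Q)\le0.05$ for both labels. The lemma follows because $\mathrm{TV}(\mathbb P_+,\mathbb P_-)=\E_W\mathrm{TV}(\mu_+^W,\mu_-^W)$.
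\end{proof}

\textbf{Choice of $W$.} Let $\|U\|_{\rm op}$ be the maximum of $U$ over inputs whose blocks are unit vectors. For such inputs, $\|\bigotimes_iz^i-\bigotimes_iz'^i\|^2\le\sum_i\|z^i-z'^i\|^2$. Comparing $\sqrt n\,U(z)$ with $\sum_i\langle Z^i,z^i\rangle$ by the Sudakov--Fernique inequality gives $\E\|U\|_{\rm op}\le k$. By Chebyshev's inequality, each $a$ is atypical with probability at most $8/n\le0.01$. By Markov's inequality, with failure probabilities $0.25+0.1+0.1+0.1<1$, we can fix $W$ such that
\[
\mathrm{TV}(\mu_+^W,\mu_-^W)\le0.4,\qquad\Pr_a[a\text{ atypical}]\le0.1,\qquad\|U\|_{\rm op}\le10k,\qquad\|W\|^2\le10n^k .
\]

\textbf{Proof of (i).} Let $(x,y)\in D$ and $z\in B(x,r_0)$. By multilinearity,
\[
|U(z)-U(x)|\le10k\sqrt2\,\big((1+r_0)^k-1\big)\le30k^2r_0=1/4,
\]
so $yU(z)\ge1/4$. Multilinearity also gives $\E U(z+\sigma Z)=U(z)$. Each block of $z$ has norm at most $2$, so each block of $z+\sigma Z$ has second moment matrix at most $5\sigma^2I$. Hence
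\[
\E\,U(z+\sigma Z)^2\le V^2:=10(5\sigma^2)^kn^{k-1}.
\]
Put $m=Ck\log(k\sigma n)$ and $H=e\,m^{k/2}V$. For $C$ large, hypercontractivity gives
\[
\E\big[|U|\,\mathbf 1_{|U|>H}\big]\le H^{1-m}\,\E|U|^m\le He^{-m}\le1/8,
\]
where $U$ is evaluated at $z+\sigma Z$. Let $f$ be $U/H$ clipped to $[-1,1]$. Then $yP_\sigma f(z)\ge1/(8H)$.

To make $f$ hard, tile $\R^d$ by small cubes, and on each cube replace $f$ by a $\pm1$-valued function with the same average. The smoothed function changes by an amount that tends to zero uniformly as the cubes shrink. So (i) holds with $\varepsilon=1/(16H)$.

\textbf{Proof of (ii).} No classifier has error at most $0.1$ at every point of $D$ under noise of level $\tau_0$. Otherwise its errors under $\mu_+^W$ and $\mu_-^W$ would each be at most $0.2$, forcing $\mathrm{TV}(\mu_+^W,\mu_-^W)\ge0.6$.

Suppose that some $(g,\tau)$ has standard certificate at least $R$ on all of $D$, where $R\le\tau\Lambda_N$. Put $R'=\min\{R,\tau\}\ge R/\Lambda_N$. Then $yP_\tau g(x)\ge2\Phi(R'/\tau)-1\ge2R'/(3\tau)$ on $D$. If $R'\ge10\tau_0$, the function $h=P_{\sqrt{\tau^2-\tau_0^2}}\,g$ is $(2/\tau)$-Lipschitz. Chebyshev's inequality then gives
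\[
\Pr[y\,h(x+\tau_0Z)\le0]\le\frac{4\tau_0^2/\tau^2}{4R'^2/(9\tau^2)}\le0.09
\]
at every point of $D$, which is impossible. So $R\le10\tau_0\Lambda_N$. \qed

\subsection{General Certifiers: Proof of Theorem~\ref{thm:query}}

\begin{lemma}\label{lem:cert}
Suppose that an $N$-query certifier certifies radius $r>0$ at $(x,y)$ for $(f,\sigma)$. Then $yF(x)>1/(8N)$. If $d\ge72\log(8N)$, then also $r\le\sigma\sqrt{72\log(8N)}$.
\end{lemma}
\begin{proof}
Put $q=1/(8N)$. Let $E$ be a random set, independent of the certifier, that contains each fixed point with probability at most $q$. Let $f_E$ equal $-y$ on $E$ and $f$ elsewhere. With the same random bits, the runs on $f$ and $f_E$ coincide unless the run on $f$ queries a point of $E$. So, with probability at least $1/2-1/8$, the run on $f_E$ claims label $y$ with radius at least $r$. By soundness, the claim $(y,r)$ must be true for $f_E$ with probability at least $3/8-\eta$.

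First, partition $\R^d$ into finitely many cells of $\gN(x,\sigma^2I)$-measure at most $\zeta$. Put each cell in $E$ independently with probability $q$. Then $yP_\sigma f_E(x)$ has mean $(1-q)yF(x)-q$ and variance at most $4\zeta$. If $yF(x)\le q$, the mean is negative, and letting $\zeta\to0$ gives a contradiction.

Second, let $r'=\sigma\sqrt{72\log(8N)}\le\sigma\sqrt d$. For a uniform unit vector $v$, take
\[
E=\{z:\ \|z-x\|\le3\sigma\sqrt d,\ \ \langle z-x,v\rangle\ge r'/2\}.
\]
The spherical cap bound $\Pr[v_1\ge a]\le e^{-da^2/2}$ \citep{ball} shows that each point lies in $E$ with probability at most $e^{-r'^2/(72\sigma^2)}=q$. For every $v$, the point $x+r'v+\sigma Z$ lies in $E$ with probability at least $3/4-\Phi(-r'/(2\sigma))>1/2$. So if $r>r'$, the claim is false for every $f_E$, a contradiction.
\end{proof}

\textbf{Upper bound.} Write $S=S(d,N)$, and note that $1\le S\le\sqrt N$. Suppose that radius $r$ is certified on $D$ for $(f,\sigma)$. If $d<72\log(8N)$, take $g=\sign F$ and $\tau=r/\sqrt{10d}$. Then $\Pr[\|\tau Z\|\ge r]\le0.1$, so $R_0(D)\ge\tau\ge cr/\sqrt{\log N}$.

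Otherwise, Lemma~\ref{lem:cert} gives $r_1:=\min\{r,\sigma\}\ge cr/\sqrt{\log N}$. Let $K$ be the largest integer with $d^{(K-1)/2}\le N$, so that $1\le K\le C\log N$. The terms $k=K$ and $k=K+1$ in the definition of $S$ show that
\[
S\ge d^{(K-1)/(2K)}\qquad\text{and}\qquad S^{K+1}\ge N .
\]
Apply Theorem~\ref{thm:distill} with radius $r_1$ and $M=6KS$. Condition (a) holds by soundness. Condition (b) holds with $j=0$, because
\[
(2Ks/\sigma)^{K+1}\le(3S)^{-(K+1)}\le1/(9N)<yF(x).
\]
Therefore $R_0(D)\ge\tau\ge r/(S(\log N)^C)$.

\textbf{Lower bound.} We always have $\Gamma_*\ge1/3$. To see this, take the points $\pm e_1$ with labels $\pm1$, so that $R_0\le1$. Use $f(z)=\sign z_1$ and $\sigma=1/3$. The certifier claims $(y,\sigma)$ if $100$ Gaussian samples all return $y$. It is sound because $\Phi(1)^{100}<\eta$, and it succeeds because $100\,\Phi(-3)<1/2$.

Put $\ell=\log N$, and let $C_1$ be a large constant. By the above, we may assume that $S\ge30C_1\ell$. Let $k$ attain the maximum defining $S$. Then $2\le k\le\ell$, since $N^{1/k}\ge S>e$. Set
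\[
n=\big\lfloor(S/(C_1\ell))^{2k/(k-1)}\big\rfloor .
\]
Then $800\le n\le N^2$. Also $kn\le d$, because $S^{2k/(k-1)}\le d$. Take $D$ and $f$ from Theorem~\ref{thm:data} with $\sigma=1$. Since $S^k\le N$, for $C_1$ large we have
\[
1/\varepsilon\le(C\ell)^kn^{(k-1)/2}\le(C/C_1)^kN\le N/100,\qquad R_0(D)\le CC_1\ell^{3/2}/S .
\]

Let $r=\min\{r_0,\ell^{-1/2}\}\ge c/\ell^2$. The certifier abstains unless $\sigma=1$ and $(x,y)\in D$ for some $y$. Given an unknown base classifier $f'$, it evaluates $f'$ at $N$ independent points from $\gN(x,I)$. It claims $(y,r)$ if all answers agree with $f$. When $f'=f$, it always makes this claim.

For soundness, let $E=\{f'\ne f\}$. If $\Pr[x+Z\in E]\ge7/N$, a claim is made with probability at most $e^{-7}<\eta$. Otherwise, let $\|\delta\|\le r$. H\"older's inequality, applied to the Gaussian likelihood ratio, gives
\[
\Pr[x+\delta+Z\in E]\le(7/N)^{1-1/\ell}\,e^{(\ell-1)\|\delta\|^2/2}\le7e^{3/2}/N<32/N .
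\]
So $|P_1f'-P_1f|\le64/N<\varepsilon$ on $B(x,r)$, and the claim is true for $f'$. Hence $R_*(D)/R_0(D)\ge cS/\ell^{7/2}$. \qed

\subsection{Derivative Certificates: Proof of Theorem~\ref{thm:order}}\label{app:order}

\begin{lemma}\label{lem:flat}
For each $k\ge1$ there is $\kappa>0$, depending only on $k$, with the following property. If $\rho_k(x,y)\ge r$ and $0<r\le\sigma$, then $r^j\|\nabla^jF(x)\|\ge\kappa(r/\sigma)^{k+1}$ for some $j\le k$.
\end{lemma}
\begin{proof}
Take $\sigma=1$, $x=0$ and $y=1$. Suppose that $\|\nabla^jF(0)\|<\kappa r^{k+1-j}$ for all $j\le k$. The projection of $f$ onto the polynomials of degree at most $k$ then has Gaussian $L^2$ norm at most $2\kappa$. By hypercontractivity, $|\E[f(Z)q(Z)]|\le2\cdot3^k\kappa\,\|q\|_{L^1}$ for every such polynomial $q$.

The Hahn--Banach theorem now gives a function $f_1$, with $\|f_1\|_\infty\le2\cdot3^k\kappa$, that has the same Hermite coefficients as $f$ up to degree $k$. By Taylor's theorem, $|P_1f_1|\le C_k\kappa r^{k+1}$ on $B(0,r)$.

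The same duality in one variable gives $b:\R\to[-\frac12,\frac12]$, depending only on $k$, whose Hermite coefficients vanish up to degree $k$ and whose next coefficient is negative. There are then $c_k>0$ and $a_k\in(0,1)$ such that $P_1b(a)\le-c_ka^{k+1}$ for $0\le a\le a_k$.

For $\kappa$ small, $f'(z)=f_1(z)+b(z_1)$ is a base classifier. Its smoothed function has the same derivatives as $F$ at $0$ up to order $k$, and it is negative at $a_kre_1\in B(0,r)$. This contradicts $\rho_k\ge r$.
\end{proof}

\textbf{Upper bound.} Suppose that $\rho_k\ge r$ on $D$, where $r\le\sigma\Lambda_N$. Put $r_1=\min\{r,\sigma\}\ge r/\Lambda_N$. Apply Theorem~\ref{thm:distill} with radius $r_1$, with $K=k$, and with
\[
M=\max\{d^{(k-1)/(2k)},\ (2k)^{k+1}/\kappa\}.
\]
Condition (a) is immediate. By Lemma~\ref{lem:flat}, for some $j\le k$,
\[
s^j\|\nabla^jF(x)\|\ge\kappa M^{-k}(r_1/\sigma)^{k+1}=\kappa M(s/\sigma)^{k+1},
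\]
which gives condition (b). The upper bound follows from $R_0(D)\ge\tau$.

\textbf{Lower bound.} Since $\Gamma_k\ge1$, we may assume that $k\ge2$ and $d\ge800k$. Apply Theorem~\ref{thm:data} with $n=\lfloor d/k\rfloor$. By (i), $\varepsilon\sigma^{k+1}\to\infty$ as $\sigma\to\infty$, so we can choose $\sigma\ge1$ with $\varepsilon\ge8\sigma^{-k-1}$.

On $B(x,r_0)$, every smoothed function is within $\sigma^{-k-1}\le\varepsilon/8$ of its degree-$k$ Taylor polynomial at $x$. Any smoothed function that shares this polynomial with $F$ therefore has sign $y$ on the ball. So $R_k(D)\ge r_0$, and (ii) completes the proof. \qed

\medskip
For fixed $k$, both $\sigma$ and $1/\varepsilon$ above can be taken polynomial in $d$. With $C_kd^k/\varepsilon^2$ Gaussian samples, the empirical Hermite coefficients determine the Taylor polynomial to within $\varepsilon/8$ on the ball, with probability at least $1-\eta$. A certifier can therefore claim $(y,r_0)$ whenever $y$ times the estimated polynomial exceeds $\varepsilon/2$ on the ball. It is sound, it succeeds on $D$, and it knows nothing about $W$.

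\subsection{Gradient and Dipole Certificates: Proof of Theorem~\ref{thm:grad}}

Take $\sigma=1$ and put $\varphi=\Phi'$ and $r'=(1-\gamma)r$. Fix $(x,y)$ at which one of the two certificates is at least $r$. If $p_y(x)=1$, then $f=y$ almost everywhere and each choice of $g$ below works, so assume $p_y(x)<1$.

Theorems 1 and 3 of \citet{levine} bound $p_y$ from below, within distance $\rho$ of $x$, by
\begin{align*}
\underline p(\rho)&=\Phi(b-\rho)-\Phi(-a-\rho)&&\text{(second-order)},\\
\underline p(\rho)&=\Phi(b-\rho)-\Phi(-b-\rho)+\Phi(-a-\rho)&&\text{(dipole)}.
\end{align*}
The certificate is the radius at which $\underline p$ falls to $1/2$. In the second-order case, $a$ and $b$ are determined by $\underline p(0)=p_y(x)$ and $\varphi(b)-\varphi(a)=\|\nabla p_y(x)\|$. In the dipole case, with $f_y=(1+yf)/2$, they are determined by $\underline p(0)=p_y(x)$ and $2\Phi(b)-1=\E[f_y(x+Z)f_y(x-Z)]$. In both cases $0\le b\le a\le\infty$; for the dipole, this follows from $\E[(1-f_y(x+Z))(1-f_y(x-Z))]\ge0$. Hence, for $\rho\ge0$,
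\begin{equation}\label{eq:profile}
2\Phi(b-\rho)-1\le\underline p(\rho)\le\Phi(b-\rho),\qquad-\underline p'(\rho)\ge\varphi(b-\rho)\big(1-e^{-2b\rho}\big).
\end{equation}

\begin{lemma}\label{lem:margin}
If $\|z-x\|\le r'$, then $yF(z)\ge c\gamma\min\{r,1\}^2$. If moreover $r\le1$, then $yF(z)\ge c\gamma r(\|\nabla F(x)\|+r)$.
\end{lemma}
\begin{proof}
We claim that $-\underline p'(\rho)\ge c\min\{\rho,1\}$ whenever $1/2\le\underline p(\rho)\le3/4$. For such $\rho$, \eqref{eq:profile} gives $0\le b-\rho\le1.2$, and it proves the claim if $b\ge1/4$. Suppose that $b<1/4$. In the second-order case, $\underline p(0)\ge1/2$ forces $a>1$, so $-\underline p'(\rho)\ge\varphi(1/4)-\varphi(1)$. In the dipole case, it forces $a<1$, so $-\underline p'(\rho)\ge\varphi(a+\rho)\ge\varphi(5/4)$.

Now either $\underline p(r')\ge3/4$, or the claim can be integrated over $[r',r]$. This proves the first bound. Next, move from $z$ a distance $\gamma r$ in the direction of $-y\nabla F(x)$. The endpoint has $yF\ge0$, and $\|\nabla^2F\|\le\sqrt2$ everywhere. So $yF(z)\ge\gamma r(\|\nabla F(x)\|-2r)$. A weighted average of this and the first bound gives the second.
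\end{proof}

\textbf{Large radii.} If $r^2\ge2/\gamma$, keep $g=f$ and $\tau=1$. By \eqref{eq:profile}, $b\ge r$. Since $e^{t^2/2}\Phi(-t)$ is decreasing,
\[
1-p_y(x)\le2\Phi(-r)\le2e^{-\gamma r^2/2}\,\Phi(-r')\le\Phi(-r'),
\]
as required.

For $r^2<2/\gamma$, let $\tau=c_1\gamma^2r$ for a small constant $c_1$. Put $h=P_{\sqrt{1-\tau^2}}f$ and $g=\sign h$, and define
\[
\Delta(\delta)=h(x+\delta+\tau Z)-F(x+\delta).
\]
It suffices to show that, with probability at least $1/2$, we have $y\,h(x+\delta+\tau Z)>0$ for all $\|\delta\|\le r'$. Gaussian isoperimetry then gives $\Pr[g(x+\tau Z)=y]\ge\Phi(r'/\tau)$.

\textbf{Small radii.} Let $r\le1/2$. Expand $\Delta$ in its Taylor series, apply Cauchy--Schwarz with $\sum_j1/j!=e$, and use \eqref{eq:noise}:
\[
\E\sup_{\|\delta\|\le r}\Delta(\delta)^2\le e\sum_{m\ge1}\big((r^2+\tau^2)^m-r^{2m}\big)\frac{\|\nabla^mF(x)\|^2}{m!}\le e\tau^2\big(\|\nabla F(x)\|^2+4r^2\big).
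\]
The last step uses \eqref{eq:parseval} and $m(r^2+\tau^2)^{m-1}\le4r^2$ for $m\ge2$. So, with probability at least $1/2$, $\sup|\Delta|\le5\tau(\|\nabla F(x)\|+r)$. For $c_1$ small, this is below the margin in Lemma~\ref{lem:margin}.

\textbf{Intermediate radii.} Let $1/2<r<\sqrt{2/\gamma}$, so that $\tau\le1/2$. We use a change of measure, as in PAC-Bayesian bounds \citep{catoni}. The function $h_1=P_{\sqrt{3/4-\tau^2}}f$ is $\sqrt2$-Lipschitz, and $h=P_{1/2}h_1$. Put
\[
X(w)=y\big(P_\tau h_1(x+w)-h_1(x+w+\tau Z)\big).
\]
Then $-y\Delta(\delta)$ is the mean of $X(w)$ for $w\sim\gN(\delta,I/4)$. The variational formula for relative entropy gives, for all $\delta$ and all $\lambda>0$,
\[
-\lambda y\Delta(\delta)\le2\|\delta\|^2+\log\E_{w\sim\gN(0,I/4)}e^{\lambda X(w)} .
\]
By Gaussian concentration, the quantity inside the logarithm has mean at most $e^{\lambda^2\tau^2}$ over $Z$. Take $\lambda=\sqrt{2r^2+\log2}/\tau$. Then, with probability at least $1/2$,
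\[
\sup_{\|\delta\|\le r}\big(-y\Delta(\delta)\big)\le2\tau\sqrt{2r^2+\log2}\le9\tau r\le18c_1\gamma .
\]
For $c_1$ small, this is again below the margin in Lemma~\ref{lem:margin}. The first statement of the theorem follows.

\textbf{The comparison of radii.} If $r\le\sigma\Lambda_N$, the capped standard certificate under $(g,\tau)$ is at least $\min\{1-\gamma,\ c\gamma^2\Lambda_N\}\,r$. Choose $\gamma=\min\{1/2,(c\Lambda_N)^{-1/2}\}$, and recall that $\Lambda_N\asymp\sqrt{\log N}$. \qed

\end{document}
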